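\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\Phat}{\widehat P}
\newcommand{\Ptil}{\widetilde P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Ec}{\mathcal E}
\begin{document}

\title{Exact minimax constants for watermarked and masked recursive discrete distribution estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When each estimate of a discrete distribution generates part of the next batch of samples, watermarks and occasional masking of the estimate both help to separate real samples from synthetic ones. The known minimax bounds for this setting, due to Kanabar and Gastpar, differ by a large constant when their memory term is small and by a Jensen gap otherwise. We prove lower and upper bounds that asymptotically agree to within any factor $1+\epsilon$. They hold for all batch sizes, mixing factors and detectors under which the expected number of real samples diverges. Both bounds are given by one randomized design problem in which the distribution is known. This closes the Jensen gap by raising the lower bound, as Kanabar and Gastpar conjectured, and it also removes the constant. We then compute the optimal leading constant in three regimes and find the exact threshold at which masking begins to help. When masking dominates, the detector does not affect even the leading constant, and a fair coin is least favorable for every alphabet size.
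\end{abstract}

\section{Introduction}
A generative model trained on the outputs of its predecessors can deteriorate from one generation to the next, an effect known as model collapse. Fresh real samples counteract this, but they are worth less when they arrive unlabeled among synthetic ones. Recursive discrete distribution estimation \cite{KGa} is a basic setting in which this cost can be measured. Each of the $n_t$ samples of stage $t$ comes from an unknown distribution $p$ on $k$ symbols with probability $\alpha_t$, and from the previous estimate otherwise.

Kanabar and Gastpar \cite{KGb} add a noisy watermark detector to this setting. Their main theorem bounds the minimax $\ell_2^2$ loss from below by $1/(512(s_t+h_t))$. Here $s_t$ is an effective sample size determined by the detector, and the memory term $h_t$ accounts for large errors of earlier estimates. Under two conditions on the batch sizes, they give estimators with loss at most $3/s_t$. For large $h_t$ they propose masking, in which a point mass is occasionally released in place of the estimate. The resulting upper bound is the expected inverse of a random sample size, while the lower bound is the inverse of an expectation. They conjecture that a better lower bound closes this Jensen gap.

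We determine the optimal loss, including its leading constant. Consider a planner who knows $p$ and draws all the releases in advance. At each stage the planner pays the squared distance of the release from $p$, plus the trace of the inverse Fisher information accumulated so far. Theorem~\ref{thm:lb} shows that no sequence of estimators does asymptotically better than such a planner. Theorem~\ref{thm:ub} shows that the planner's worst-case cost can be attained without knowing $p$. The only assumption is that the expected number $m_t$ of real samples diverges. The alphabet size is fixed throughout.

Theorem~\ref{thm:const} solves the planner's problem in three regimes. The optimal worst-case losses are
\[
\frac{1-1/k}{s_t},\qquad \sqrt{\frac{k}{2(k-1)m_t}},\qquad \frac{k}{4(k-1)\log\beta}\cdot\frac1{t\log t}.
\]
The first applies when masking is of no use. The second applies when masking dominates and batches are small. The third applies when masking dominates and batch $t$ contains about $t^\beta$ real samples, with $\beta>1$. For small batches, the first formula ceases to be optimal exactly when the limit of $s_t/\sqrt{m_t}$ falls below $(k-1)\sqrt{2/k}$.

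\subsection{Notation}
The alphabet is $[1:k]$ with $k\ge2$, and $\kappa:=k/(k-1)$. We write $\Delta_k$ for the simplex, $p_u$ for the uniform distribution and $e_x$ for the point mass at $x$. Components of vectors appear in square brackets. Inequalities, quotients and the addition of a scalar act on vectors componentwise. The Euclidean norm is $\|\cdot\|$, the positive semidefinite order is $\preceq$, and logarithms are natural. Asymptotic notation refers to $t\to\infty$.

\subsection{Related work}
Model collapse was documented in \cite{Shumailov,Alemohammad}, and its speed for discrete distributions is studied in \cite{Suresh}. The effects of retaining or adding real data are analyzed in \cite{Gerstgrasser,Bakshi,Turgeman}. For recursive classification, see \cite{Amin} and the bounds of \cite{WangZhang}, which match up to constant factors. The closest works are \cite{KGa,KGb}. We take from \cite{KGb} the model, the idea of masking, and the observation that a detector output acts as a change of mixing factor. Without watermarks and under a growth condition, \cite{KGa} already has the upper bound $(1-1/k)/s_t$, but its lower bound has the constant $1/512$.

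Our converse starts from the posterior form \cite{Bacharach} of the van Trees inequality \cite{GillLevit}. The planner's problem is a locally optimal design problem in the spirit of Chernoff \cite{Chernoff}. The upper bounds use Le Cam's one-step correction of a discretized pilot estimate \cite[Sec.~5.7]{vdV} and systematic sampling \cite{Madow}. A square-root balance between exploration and estimation error, like that in our second regime, is familiar from dynamic pricing \cite{KeskinZeevi}. Sharp constants for a related exploration problem are studied in \cite{Probe}.

\section{Problem Setup}
\subsection{Sampling procedure}
\paragraph{Recursive estimation}
The batch sizes $n_t\ge1$ and mixing factors $\alpha_t\in[0,1]$ are known, and $\alpha_0=1$. Given the past, the samples $X_{t,1},\dots,X_{t,n_t}$ are independent. Each is real, with law $p$, with probability $\alpha_t$. Otherwise it is synthetic, with law $\Phat_{t-1}$. The release $\Phat_t\in\Delta_k$ may depend on all observations and all auxiliary randomness up to stage $t$. We call a sequence of such estimators a \emph{scheme}.

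\paragraph{Watermarking}
Each sample carries a detector output $W_{t,j}$ in a finite set. Given the provenance of the sample, this output is independent of the sample value, the other samples and the past. Its law is $Q_{1,t}$ for a real sample and $Q_{0,t}$ for a synthetic one, and both laws are known. Let $\bar Q_t=\alpha_tQ_{1,t}+(1-\alpha_t)Q_{0,t}$ and
\[
A_{t,j}:=\alpha_tQ_{1,t}[W_{t,j}]/\bar Q_t[W_{t,j}]\in[0,1].
\]
Given the past and $W_{t,j}$, the sample has law $A_{t,j}p+(1-A_{t,j})\Phat_{t-1}$. With $A_t$ a generic copy of $A_{t,j}$, put
\[
a_t:=n_tE[A_t]=n_t\alpha_t,\qquad b_t:=n_tE[A_t^2],\qquad m_t:=\sum_{i=0}^ta_i,\qquad s_t:=\sum_{i=0}^tb_i .
\]
For $\alpha_t>0$ we have $b_t=n_t\alpha_t^2(1+\chi^2(Q_{1,t}\|\bar Q_t))$, so $s_t$ is the effective sample size of \cite{KGb}. A fraction with a factor $A_t$ or $A_{t,j}$ in its numerator is read as zero when that factor vanishes.

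\paragraph{Baselines}
The unassisted setting is the case $Q_{0,t}=Q_{1,t}$. The oracle-assisted setting is the case of disjoint supports. \emph{We assume throughout that $m_t\to\infty$.} Otherwise even the oracle-assisted loss stays bounded away from zero \cite{KGa}.

\subsection{Measuring performance}
\begin{defn}[Losses]
The worst-case loss and the minimax loss of a scheme at stage $t$ are
\[
\ell_t:=\sup_{p\in\Delta_k}E\|\Phat_t-p\|^2,\qquad r_t:=\inf_{\Ptil}\sup_{p\in\Delta_k}E\|\Ptil-p\|^2 .
\]
The infimum is over stage-$t$ estimators, with the earlier stages of the scheme held fixed. For a positive sequence $(\rho_t)$, the \emph{optimal leading constant} is
\[
\mu^\star(\rho_t):=\inf_{\text{schemes}}\ \limsup_{t\to\infty}\ \ell_t/\rho_t .
\]
\end{defn}
The quantity $r_t$ is the one bounded in \cite[Theorem 1]{KGb}. It can be smaller than $\ell_t$, since a scheme may distort its release for the benefit of later stages.

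\section{Main results}
We begin with the design problem. For $p\in\Delta_k$ with support $\Sc$, let $\Tc$ be the space of vectors supported on $\Sc$ whose components sum to zero. For $z\in[0,\infty)^\Sc$, let $\Ic(z)$ be the symmetric operator on $\Tc$ with quadratic form $u\mapsto\sum_{x\in\Sc}z[x]u[x]^2$. For positive $z$, let $\psi(z):=\Tr\Ic(z)^{-1}$, which is zero if $|\Sc|=1$. Lemma~\ref{lem:basic} gives a closed form for $\psi$. After a release $q$, the Fisher information of batch $i$ at $p$ is $\Ic(\phi_i(q))$, where
\begin{equation}
\phi_i(q)[x]:=n_iE\left[\frac{A_i^2}{A_ip[x]+(1-A_i)q[x]}\right],\qquad x\in\Sc .
\end{equation}

\begin{defn}[Plans]
A \emph{plan} is a random sequence $R=(R_t)_{t\ge0}$ in $\Delta_k$ with an arbitrary joint law. Its information, distortion and variance at $p$ are
\begin{equation}
J_t:=\sum_{i=0}^t\phi_i(R_{i-1}),\qquad d_t(p,R):=E\|R_t-p\|^2,\qquad v_t(p,R):=E[\psi(J_t)].
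\end{equation}
The term $i=0$ equals $n_0/p$ and does not involve a release.
\end{defn}
A plan involves no samples. In $v_t$, the expectation is taken after the information is inverted.

\subsection{Minimax bounds with watermarking}
\begin{theorem}[Lower bound]\label{thm:lb}
For every $p\in\Delta_k$ and $\epsilon\in(0,1)$ there is a number $m_*$, depending only on $p$ and $\epsilon$, with the following property. For every scheme there is a plan $R$ such that, at all stages with $m_t\ge m_*$,
\begin{equation}
r_t\ge(1-\epsilon)\,v_t(p,R),\qquad \ell_t\ge(1-\epsilon)\big(d_t(p,R)+v_t(p,R)\big).
\end{equation}
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:ub}
For every $\epsilon>0$ there is a finite set $\mathcal C\subset\Delta_k$ of distributions with full support, depending only on $k$ and $\epsilon$, with the following property. For any plans $(R^c)_{c\in\mathcal C}$ there is a scheme such that, for all $t\ge t_1$,
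\begin{equation}
r_t\le(1+\epsilon)\max_{c\in\mathcal C}v_t(c,R^c),\qquad \ell_t\le(1+\epsilon)\max_{c\in\mathcal C}\big(d_t(c,R^c)+v_t(c,R^c)\big).
\end{equation}
The stage $t_1$ depends only on $k$, $\epsilon$ and $(m_t)$. If the plans are deterministic, so is the scheme.
\end{theorem}

A limit superior commutes with a finite maximum. Letting $\epsilon\downarrow0$ in the two theorems therefore gives the exact trade-off between the two losses.

\begin{corollary}[Exact characterization]\label{cor:exact}
For all positive sequences $(\rho_t)$ and $(\sigma_t)$,
\begin{equation}
\inf_{\text{schemes}}\limsup_{t\to\infty}\max\left\{\frac{\ell_t}{\rho_t},\frac{r_t}{\sigma_t}\right\}
=\sup_{p\in\Delta_k}\inf_R\limsup_{t\to\infty}\max\left\{\frac{d_t(p,R)+v_t(p,R)}{\rho_t},\frac{v_t(p,R)}{\sigma_t}\right\}.
\end{equation}
The supremum may be restricted to $p$ of full support. In particular, $\mu^\star(\rho_t)=\sup_p\inf_R\limsup_t(d_t+v_t)/\rho_t$.
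\end{corollary}

For a direct comparison with \cite{KGb}, recall its memory term $h_t(\rho):=\sum_{i=1}^ta_i\sup_{p,x}\Pr\{|\Phat_{i-1}[x]-p[x]|\ge\rho\}$.

\begin{corollary}[Bounds with the memory term]\label{cor:memory}
For every scheme and every $\lambda\in(0,1)$,
\begin{equation}\label{eq:memory}
r_t\ge\frac{1-1/k-o(1)}{s_t/(1-\lambda)+h_t(\lambda/k)},
\end{equation}
provided that the denominator diverges. For every $\epsilon>0$, some deterministic scheme has $\ell_t\le(1+\epsilon)(1-1/k)/s_t$ for all large $t$.
\end{corollary}

Thus the constants $1/512$ and $3$ in \cite[Theorems 1 and 2]{KGb} both become $1-1/k$ in the limit, and the conditions on the batch sizes disappear. The bounds of \cite{KGb} do apply from an earlier stage; we have not optimized $m_*$ or $t_1$.

\subsection{Performance of optimally masked estimators}
\subsubsection{The masking process}
Our explicit plans remove one symbol at a time. Let $p^{-x}$ be obtained from $p$ by setting component $x$ to zero and adding $p[x]/(k-1)$ to every other component. After such a release, every occurrence of $x$ in the next batch is real. The usefulness of masks other than point masses was already suggested in \cite[Sec.~IV-B]{KGb}.

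\subsubsection{Performance}
\begin{theorem}[Leading constants]\label{thm:const}
The following hold.
\begin{enumerate}
\item[(a)] If $s_t\to\infty$ and $\sum_{i=1}^t\min\{1,a_i/s_t\}/s_{i-1}\to0$, then
\[
\mu^\star(1/s_t)=1-1/k .
\]
\item[(b)] If $a_t=o(\sqrt{m_t})$ and $s_t/\sqrt{m_t}\to\nu\in[0,\infty)$, then $\mu^\star(1/\sqrt{m_t})=\sup_{p\in\Delta_k}f_\nu(p)$, where
\begin{equation}\label{eq:f}
f_\nu(p):=\inf_{z\in(\nu,\infty)^\Sc}\left\{\frac\kappa2\sum_{x\in\Sc}p[x]^2(z[x]-\nu)+\psi(z/p)\right\}.
\end{equation}
For $\nu=0$ this constant equals $\sqrt{\kappa/2}$. For $\nu>0$ it is at most $(1-1/k)/\nu$, with equality if and only if $\nu\ge(k-1)\sqrt{2/k}$.
\item[(c)] If $a_t=t^{\beta+o(1)}$ for some $\beta>1$ and $s_t=o(t\log t)$, then
\[
\mu^\star\!\left(\frac1{t\log t}\right)=\frac{\kappa}{4\log\beta}.
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:lb} proves Theorem~\ref{thm:lb} and Corollary~\ref{cor:memory}. Appendices~\ref{app:ub} and~\ref{app:const} prove Theorems~\ref{thm:ub} and~\ref{thm:const}.

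\section{Discussion}
Polynomial schedules show how the regimes fit together. Suppose that $a_t\sim at^\beta$ and $b_t\sim bt^\gamma$, with $a,b>0$, $\beta>-1$ and $\gamma\le\beta$. Theorem~\ref{thm:const} gives the following losses $\rho_t$, each of which has $\mu^\star(\rho_t)=1$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l|c}
Range & Optimal loss & Part\\\hline
$\gamma>\min\{0,(\beta-1)/2\}$ & $(1-1/k)(1+\gamma)\,b^{-1}\,t^{-(1+\gamma)}$ & (a)\\
$\beta<1,\ \gamma=(\beta-1)/2$ & $\sup_pf_\nu(p)/\sqrt{m_t}$, with $\nu=2b/\sqrt{a(1+\beta)}$ & (b)\\
$\beta<1,\ \gamma<(\beta-1)/2$ & $\sqrt{\kappa(1+\beta)/(2a)}\;t^{-(1+\beta)/2}$ & (b)\\
$\beta>1,\ \gamma\le0$ & $\kappa/(4\log\beta\cdot t\log t)$ & (c)
\end{tabular}
\end{center}
In the first row, $\gamma>0$ gives $\sum_i1/s_i<\infty$, and the hypothesis of (a) follows by dominated convergence. If instead $\gamma>(\beta-1)/2$, it follows from $\sum_{i=1}^ta_i/s_{i-1}=o(s_t)$. On the remaining half-line $\beta=1$, $\gamma\le0$, Corollary~\ref{cor:exact} still characterizes the constant, but we have not evaluated it.

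\subsection{The value of watermarks}
In regime (a), the gain from a detector is now known exactly. Let $\alpha_t\to0$, and let the detector be a binary symmetric channel with fixed crossover probability $\varepsilon\in(0,1/2)$. If the unassisted schedule satisfies (a), so does the watermarked one, because its $s_t$ is larger. The optimal loss then falls by the factor
\[
\lim_{t\to\infty}\big(1+\chi^2(Q_{1,t}\|\bar Q_t)\big)=\frac{(1-\varepsilon)^2}{\varepsilon}+\frac{\varepsilon^2}{1-\varepsilon}.
\]
This is about $18$ for $\varepsilon=0.05$, a gain that bounds differing by a factor of $1536$ cannot certify.

In regime (b) with $\nu=0$, and in regime (c), the constant does not involve the detector. A detector too weak to move the schedule out of these regimes has no first-order value.

\subsection{Masking estimators}
\subsubsection{The size of the Jensen gap}
Consider a plan that, for large $t$, releases each $p^{-x}$ with probability $1/\sqrt{m_t}$ and otherwise releases $p$. It has $d_t+\psi(E[J_t])=O(1/\sqrt{m_t})$, which is $t^{-(1+\beta)/2+o(1)}$ in regime (c). The optimal loss there has order $1/(t\log t)$. Averaging the information before inverting it can therefore lose a power of $t$.

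\subsubsection{The least favorable distribution}
In regime (a) the uniform distribution is least favorable. Masking changes this, because removing a symbol $x$ costs only $\kappa p[x]^2$, which is small for light symbols. In regime (b) with $\nu=0$, and in regime (c), the distribution $(1/2,1/2,0,\dots,0)$ is least favorable. At this distribution, our near-optimal plans spend half of the loss on masking in the former regime, and asymptotically all of it in the latter.

\appendices

\section{Proof of the Lower Bound}\label{app:lb}
\subsection{Useful lemmas}
\begin{lemma}\label{lem:basic}
Let $p,q\in\Delta_k$ and let $x$ be in the support $\Sc$ of $p$.
\begin{enumerate}
\item[(i)] We have $\phi_i(p)[x]=b_i/p[x]$. Also $\phi_i(q)[x]\le a_i/p[x]$, with equality if $q[x]=0$. If $q[x]\ge\lambda p[x]$ with $\lambda\in(0,1]$, then $\phi_i(q)[x]\le b_i/(\lambda p[x])$.
\item[(ii)] The function $\psi$ is nonincreasing, convex and homogeneous of degree $-1$, and
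\begin{equation}\label{eq:psi}
\psi(z)=\sum_{y\in\Sc}\frac1{z[y]}-\frac{\sum_{y\in\Sc}z[y]^{-2}}{\sum_{y\in\Sc}z[y]^{-1}}=\min_{q'\in\Delta_k}\sum_{y\in\Sc}\frac{\|e_y-q'\|^2}{z[y]} .
\end{equation}
In particular, $\psi(\lambda/p)=(1-\|p\|^2)/\lambda$ for scalars $\lambda>0$.
\item[(iii)] We have $\|q-p\|^2\ge\kappa\sum_y(p[y]-q[y])_+^2$ and $\|p^{-x}-p\|^2=\kappa p[x]^2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Part (i) follows from the definition of $\phi_i$.

The first three properties in (ii) are inherited from the trace of the inverse. Put $w=1/z$. The symmetric matrix $\operatorname{diag}(w)-ww^\top/\sum_yw[y]$ annihilates constant vectors, and it sends $(z[y]u[y])_y$ to $u$ for each $u\in\Tc$. Since $\Ic(z)u$ differs from $(z[y]u[y])_y$ by a constant vector, this matrix restricts to $\Ic(z)^{-1}$ on $\Tc$. Its trace is the middle expression in \eqref{eq:psi}. The last sum in \eqref{eq:psi} is minimized at the weighted mean $q'=w/\sum_yw[y]$, where it has the same value.

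For (iii), the negative components of $p-q$ number at most $k-1$, and their absolute values sum to $\sum_y(p[y]-q[y])_+$. Their squares therefore sum to at least $\sum_y(p[y]-q[y])_+^2/(k-1)$. The identity for $p^{-x}$ is a direct calculation.
\end{IEEEproof}

The next lemma shows that any fixed amount of information can be gained by changing finitely many releases. It absorbs the prior in the lower bound and pays for the pilot estimate in the upper bound.

\begin{lemma}\label{lem:start}
Let $|\Sc|\ge2$, $\xi>0$, $\eta\in(0,1)$ and $m_{t_1}\ge2k\xi/\eta^2$. For every plan $R$ there is a plan $R'$, a deterministic function of $R$, whose information $J'_t$ satisfies the following surely for all $t\ge t_1$:
\[
R'_t=R_t,\qquad \Ic(J'_t)\succeq(1-\eta)\Ic(J_t)+\xi\,\Id .
\]
\end{lemma}
\begin{IEEEproof}
We change only releases before $t_1$. Later increments of $J$ and $J'$ then agree, so it suffices to treat $t=t_1$. If $J_{t_1}[x]\ge\xi/\eta$ for all $x\in\Sc$, take $R'=R$.

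Otherwise let $y$ be the first symbol of $\Sc$ with $J_{t_1}[y]<\xi/\eta$, and set $R'_i=e_y$ for $i<t_1$. For $x\ne y$, Lemma~\ref{lem:basic}(i) gives $J'_{t_1}[x]=m_{t_1}/p[x]\ge(1-\eta)J_{t_1}[x]+\eta m_{t_1}$. Every $u\in\Tc$ has $u[y]^2\le(k-1)\sum_{x\ne y}u[x]^2$, so $\sum_{x\ne y}u[x]^2\ge\|u\|^2/k$. Hence
\[
\sum_xJ'_{t_1}[x]u[x]^2\ge(1-\eta)\sum_xJ_{t_1}[x]u[x]^2+\left(\frac{\eta m_{t_1}}k-\frac\xi\eta\right)\|u\|^2,
\]
and the last coefficient is at least $\xi$.
\end{IEEEproof}

We also need the posterior Cram\'er--Rao inequality (see \cite{Bacharach}) in the following form.

\begin{lemma}\label{lem:crb}
Let $Y$ have density $f(y)=g(y)\prod_l(\delta^2-y[l]^2)^4$ on $[-\delta,\delta]^n$, where $g$ is smooth and positive on the closed cube. Then $\cov(Y)\succeq H^{-1}$, where $H=E[-\nabla^2\log f(Y)]$.
\end{lemma}
\begin{IEEEproof}
The vector $G=\nabla\log f(Y)$ is square integrable, and $f$ and $\nabla f$ vanish on the boundary. Integration by parts gives $E[(Y-E[Y])G^\top]=-\Id$ and $E[GG^\top]=H$. Thus $H$ is invertible, and the second moment matrix of $Y-E[Y]+H^{-1}G$ equals $\cov(Y)-H^{-1}$.
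\end{IEEEproof}

\subsection{The lower bound for watermarking}
\begin{IEEEproof}[Proof of Theorem \ref{thm:lb}]
If $|\Sc|=1$, take $R_t=p$. Otherwise fix $\eta\in(0,1/2)$ and let $\underline p=\min_{x\in\Sc}p[x]$. We find a single likely event on which the posterior variance is bounded below at all stages. The plan is then obtained by conditioning the releases on this event.

\emph{Step 1: The posterior.} Let $\delta=\eta^2\underline p/\sqrt k$. Draw $\Theta\in p+\Tc$ so that the coordinates $y$ of $\Theta-p$ in an orthonormal basis of $\Tc$ have density $\pi\propto\prod_l(\delta^2-y[l]^2)^4$ on the cube of half-width $\delta$. Then $\|\Theta-p\|\le\eta^2\underline p$, so $\Theta\in\Delta_k$. The matrix $-\nabla^2\log\pi$ is diagonal, with entries $4(\delta-y[l])^{-2}+4(\delta+y[l])^{-2}$. Its trace $\zeta(\Theta)$ has finite mean.

Run the scheme with ground truth $\Theta$. Let $\Fc_t$ be generated by the observations and auxiliary randomness up to stage $t$. The posterior density is
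\[
\pi_t(\theta)\propto\pi(\theta)\prod_{i\le t}\prod_{j\le n_i}\big(A_{i,j}\theta[X_{i,j}]+(1-A_{i,j})\Phat_{i-1}[X_{i,j}]\big).
\]
Almost surely each factor in the product is positive on the closed cube, so Lemma~\ref{lem:crb} applies to $\pi_t$. For $x\in\Sc$ define
\[
Z_{i,j}[x]:=\frac{A_{i,j}^2\,\one\{X_{i,j}=x\}}{\big(A_{i,j}p[x]+(1-A_{i,j})\Phat_{i-1}[x]\big)^2}\le\underline p^{-2},\qquad
K_t:=\sum_{i\le t}\sum_{j\le n_i}Z_{i,j},\qquad \widehat J_t:=\sum_{i\le t}\phi_i(\Phat_{i-1}).
\]
Since $\theta\ge(1-\eta)p$ on the cube,
\begin{equation}\label{eq:hess}
-\nabla^2\log\pi_t(\theta)\preceq\zeta(\theta)\,\Id+(1-\eta)^{-2}\Ic(K_t).
\end{equation}

\emph{Step 2: One event for all stages.} Given $\Theta$ and $\Fc_{i-1}$, the variables $Z_{i,j}[x]$, $j\le n_i$, are independent. Their sum has mean at most $(1+\eta)\phi_i(\Phat_{i-1})[x]$, because $\Theta\le(1+\eta)p$. Since $e^w\le1+(1+\eta)w$ for $w\in[0,\eta]$, the process
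\[
\exp\left\{\eta\underline p^2\big(K_t[x]-(1+\eta)^2\widehat J_t[x]\big)\right\}
\]
is a supermartingale with mean at most one. Ville's inequality states that a nonnegative supermartingale $(V_t)$ satisfies $\Pr\{\sup_tV_t\ge\lambda\}\le E[V_0]/\lambda$. Apply it to these processes and to the martingale $E[\zeta(\Theta)|\Fc_t]$. The event
\[
\Ec:=\left\{E[\zeta(\Theta)|\Fc_t]\le\xi\ \text{ and }\ K_t\le(1+\eta)^2\widehat J_t+\xi\ \text{ for all }t\right\}
\]
then has probability at least $1-E[\zeta(\Theta)]/\xi-ke^{-\eta\underline p^2\xi}$. Choose $\xi$, depending only on $p$ and $\eta$, so that this is at least $1-\eta$. By \eqref{eq:hess} and Lemma~\ref{lem:crb},
\begin{equation}\label{eq:path}
\Tr\cov(\Theta|\Fc_t)\ge\frac{(1-\eta)^2}{(1+\eta)^2}\,\psi(\widehat J_t+2\xi)\qquad\text{on }\Ec,\text{ for all }t.
\end{equation}

\emph{Step 3: The plan.} Set $R^\circ_t=p$ if $\|\Phat_t-p\|\le\eta\underline p$, and $R^\circ_t=\Phat_t$ otherwise. By Lemma~\ref{lem:basic}(i), the information $J^\circ_t$ of this sequence satisfies $\widehat J_t\le J^\circ_t/(1-\eta)$. The posterior mean $\bar\Theta_t$ is within $\eta^2\underline p$ of $p$, so in both cases
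\begin{equation}\label{eq:dist}
\|\Phat_t-\bar\Theta_t\|\ge(1-\eta)\|R^\circ_t-p\|.
\end{equation}
Let $m_*=4k\xi/\eta^2$, and let $t_1$ be the first stage with $m_{t_1}\ge m_*$. Apply Lemma~\ref{lem:start} to $R^\circ$, with $2\xi$ in place of $\xi$, to obtain $R'$. For $t\ge t_1$ we have $R'_t=R^\circ_t$ and
\begin{equation}\label{eq:absorb}
\Ic(\widehat J_t+2\xi)\preceq(1-\eta)^{-2}\Ic(J'_t).
\end{equation}
Let $R$ have the conditional law of $R'$ given $\Ec$. A worst-case loss is at least the corresponding Bayes loss, so
\[
r_t\ge E[\Tr\cov(\Theta|\Fc_t)],\qquad \ell_t\ge E\|\Phat_t-\bar\Theta_t\|^2+E[\Tr\cov(\Theta|\Fc_t)].
\]
Restrict these expectations to $\Ec$ and use \eqref{eq:path}--\eqref{eq:absorb}. This proves both claims with the factor $(1-\eta)^5/(1+\eta)^2$, which exceeds $1-\epsilon$ for small $\eta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:memory}]
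Take $p=p_u$ and $\eta<1-\lambda$ in the preceding proof. If $|\Phat_{i-1}[x]-\Theta[x]|<\lambda/k$, then $\Phat_{i-1}[x]\ge(1-\lambda-\eta)/k$. Lemma~\ref{lem:basic}(i) therefore gives
\[
E\big[\widehat J_t[x]\big]\le k\left(\frac{s_t}{1-\lambda-\eta}+h_t(\lambda/k)\right).
\]
By Jensen's inequality conditional on $\Ec$ and Lemma~\ref{lem:basic}(ii), $E[\one_\Ec\,\psi(\widehat J_t+2\xi)]\ge\Pr\{\Ec\}^2\psi(E[\widehat J_t]+2\xi)$. Hence \eqref{eq:path} yields
\[
r_t\ge\frac{(1-\eta)^4}{(1+\eta)^2}\cdot\frac{1-1/k}{s_t/(1-\lambda-\eta)+h_t(\lambda/k)+2\xi/k}.
\]
Letting $t\to\infty$ and then $\eta\downarrow0$ proves \eqref{eq:memory}. The upper bound is Theorem~\ref{thm:ub} with the constant plans $R^c_t=c$, for which $d_t=0$ and $v_t=(1-\|c\|^2)/s_t$.
\end{IEEEproof}

\section{Proof of the Upper Bound}\label{app:ub}
The scheme selects a center $C\in\mathcal C$ once and then imitates the plan for $C$. Its internal estimate is unbiased for every $p$, so a wrong center costs only a bounded factor. Fix $\eta\in(0,1/2)$ and set
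\[
\gamma=1+2\eta,\qquad g=\lceil2k/\eta\rceil,\qquad \underline c=\frac1{g+2k},\qquad \omega=\frac{12}{\underline c^2},\qquad \xi=\frac{k\omega^2}{\eta^3\underline c^2}.
\]
For $q\in\Delta_k$, let $c(q)$ be the distribution proportional to $(\lceil gq[x]\rceil+1)_x$. Let $\mathcal C$ be the finite range of this map. The normalizing sum is at most $g+2k$, so every component of $c(q)$ is at least $\underline c$. We write $\operatorname{proj}$ for the Euclidean projection onto $\Delta_k$. It does not increase the distance to any point of $\Delta_k$.

\subsection{Construction of the scheme}
\emph{Pilot estimate.} Let $t_0$ be the first stage with $m_{t_0}\ge kg^2\omega/\eta$, and release $e_1$ at all stages before $t_0$. For $x\ne1$, the count of $x$ in batches $0,\dots,t_0$ has mean $m_{t_0}p[x]$ and variance at most $m_{t_0}p[x]$. Divide these counts by $m_{t_0}$, choose the first component to make the sum one, and project. The result $P^{\mathrm{pil}}$ satisfies $E\|P^{\mathrm{pil}}-p\|^2\le k/m_{t_0}$.

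Put $C=c(P^{\mathrm{pil}})$ and $\mathcal D=\{\|P^{\mathrm{pil}}-p\|\le1/g\}$. Markov's inequality gives $\Pr\{\mathcal D^c\}\le\eta/\omega$. On $\mathcal D$ we have $gp[x]\le\lceil gP^{\mathrm{pil}}[x]\rceil+1\le(g+2k)C[x]$, and so
\begin{equation}\label{eq:center}
p\le(1+\eta)C,\qquad \|p-C\|_1\le2\eta .
\end{equation}
In the rest of this appendix, $\phi_i$, $\Ic$ and $\Tc$ are taken at $C$.

\emph{Plan.} Draw the whole sequence $R^C$ with fresh randomness, and let $J^C_t$ be its information. Apply Lemma~\ref{lem:start} with $\xi+m_{t_0}/\underline c$ in place of $\xi$ and with the first admissible $t_1>t_0$. Call the resulting plan $R$, and define
\[
H_t:=\sum_{i=t_0+1}^t\Ic(\phi_i(R_{i-1})).
\]
The omitted terms $i\le t_0$ sum to at most $(m_{t_0}/\underline c)\,\Id$. Thus for $t\ge t_1$ we have $R_t=R^C_t$ and $H_t\succeq(1-\eta)\Ic(J^C_t)+\xi\,\Id$. In particular,
\begin{equation}\label{eq:H}
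\Tr H_t^{-1}\le\min\left\{\frac k\xi,\ \frac{\psi(J^C_t)}{1-\eta}\right\}.
\end{equation}

\emph{Internal estimate.} For $i>t_0$, let $S_{i,j}$ be the orthogonal projection onto $\Tc$ of the vector with components
\[
\frac{A_{i,j}\big(\one\{X_{i,j}=x\}-A_{i,j}C[x]-(1-A_{i,j})\Phat_{i-1}[x]\big)}{A_{i,j}C[x]+(1-A_{i,j})R_{i-1}[x]} .
\]
Let $S_i=\sum_{j\le n_i}S_{i,j}$. For $t\ge t_1$, put $\Ptil_t:=C+H_t^{-1}\sum_{i=t_0+1}^tS_i$. The components of $\Ptil_t$ sum to one.

\emph{Release.} For $t_0\le t<t_1$, release $R_t$. For $t\ge t_1$, release
\begin{equation}\label{eq:release}
\Phat_t:=\begin{cases}\operatorname{proj}\big(\Ptil_t+\gamma(R_t-C)\big)&\text{if }\Ptil_t\le\gamma C\text{ or }R_t\ge C/2,\\ R_t&\text{otherwise.}\end{cases}
\end{equation}
The only auxiliary randomness used is that of the plan.

\subsection{Analysis of the scheme}
\begin{IEEEproof}[Proof of Theorem \ref{thm:ub}]
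\emph{Step 1: The plan dominates the release.} If the components of $z$ sum to one, then $\operatorname{proj}(z)=(z-\tau)_+$ for some $\tau\ge0$. If $\Ptil_t\le\gamma C$, the vector projected in \eqref{eq:release} is at most $\gamma R_t$. Therefore
\begin{equation}\label{eq:dom}
\Phat_t\le\gamma R_t\quad\text{if }t_0\le t<t_1,\text{ or if }t\ge t_1\text{ and }\Ptil_t\le\gamma C.
\end{equation}
In the remaining cases, either $\Phat_t=R_t$ or $R_t\ge\underline c/2$. So $\Phat_t\le(2/\underline c)R_t$ for all $t\ge t_0$.

\emph{Step 2: Moments of one batch.} Let $\Gc$ be generated by batches $0,\dots,t_0$ and by $R^C$. Fix $i>t_0$, and condition on $\Gc$ and on all batches before $i$. Suppose that $\lambda\ge1$ satisfies $p\le\lambda C$ and $\Phat_{i-1}\le\lambda R_{i-1}$. Write $A=A_{i,j}$ and $D=AC+(1-A)R_{i-1}$. Given $A$, the law of $X_{i,j}$ is at most $\lambda D$. For $u\in\Tc$ it follows that
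\[
E[\langle u,S_{i,j}\rangle|A]=\sum_x\frac{A^2u[x](p[x]-C[x])}{D[x]},\qquad
\operatorname{var}(\langle u,S_{i,j}\rangle|A)\le\lambda\sum_x\frac{A^2u[x]^2}{D[x]} .
\]
We have $A^2|p[x]-C[x]|\le\lambda D[x]$. By Cauchy--Schwarz, the square of the conditional mean is therefore at most $\lambda\|p-C\|_1\sum_xA^2u[x]^2/D[x]$. Averaging over $A$ and summing over the independent samples of the batch gives
\begin{equation}\label{eq:batch}
E[S_i]=\Ic(\phi_i(R_{i-1}))(p-C),\qquad \cov(S_i)\preceq\lambda(1+\|p-C\|_1)\,\Ic(\phi_i(R_{i-1})),
\end{equation}
under the same conditioning.

\emph{Step 3: Loss of the internal estimate.} By \eqref{eq:batch}, $H_t(\Ptil_t-p)$ is a sum of martingale differences given $\Gc$, and $H_t$ is $\Gc$-measurable. Hence $E[\Ptil_t|\Gc]=p$. Step 1 always allows $\lambda=2/\underline c$, for which the factor in \eqref{eq:batch} is at most $6/\underline c\le\omega$. Thus, for $t\ge t_1$,
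\[
E[\|\Ptil_t-p\|^2|\Gc]\le\omega\Tr H_t^{-1}\le\omega k/\xi .
\]
On $\mathcal D$, the event $\Ptil_t\not\le\gamma C$ forces $\|\Ptil_t-p\|\ge\eta\underline c$, by \eqref{eq:center}. Consequently
\begin{equation}\label{eq:bad}
\Pr\{\Ptil_t\not\le\gamma C\,|\,\Gc\}\le\frac{\omega k}{\xi\eta^2\underline c^2}=\frac\eta\omega\qquad\text{on }\mathcal D.
\end{equation}
We now use \eqref{eq:batch} a second time. On $\mathcal D$, by \eqref{eq:center}, \eqref{eq:dom} and \eqref{eq:bad}, the factor for each batch can be taken to be $\gamma^2$ except with conditional probability at most $\eta/\omega$. In the exceptional case it is at most $\omega$. Define $F=\gamma^2+\eta$ on $\mathcal D$ and $F=\omega$ on $\mathcal D^c$. Then
\begin{equation}\label{eq:internal}
E[\|\Ptil_t-p\|^2|\Gc]\le F\,\Tr H_t^{-1}.
\end{equation}

\emph{Step 4: Loss of the release.} The squared diameter of $\Delta_k$ is $2$, and $R_t\not\ge C/2$ implies $\|R_t-C\|\ge\underline c/2$. So \eqref{eq:release} gives
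\[
\|\Phat_t-p\|^2\le\|\Ptil_t-p+\gamma(R_t-C)\|^2+\frac8{\underline c^2}\|R_t-C\|^2\,\one\{\Ptil_t\not\le\gamma C\}.
\]
The cross term in the first square has conditional mean zero. Using \eqref{eq:internal}, together with \eqref{eq:bad} on $\mathcal D$ and $\gamma^2+8/\underline c^2\le\omega$ on $\mathcal D^c$, we obtain
\[
E[\|\Phat_t-p\|^2|\Gc]\le F\left(\Tr H_t^{-1}+\|R_t-C\|^2\right).
\]
The pilot batches determine $F$ and $C$, and $E[F]\le\gamma^2+2\eta$. Apply \eqref{eq:H}, and average first over the plan and then over the pilot batches. For every $p\in\Delta_k$ and $t\ge t_1$,
\[
E\|\Phat_t-p\|^2\le\frac{\gamma^2+2\eta}{1-\eta}\max_{c\in\mathcal C}\big(d_t(c,R^c)+v_t(c,R^c)\big).
\]
In the same way, \eqref{eq:internal} bounds the loss of $\operatorname{proj}(\Ptil_t)$, and hence $r_t$, by the same factor times $\max_cv_t(c,R^c)$. The factor is at most $1+\epsilon$ for small $\eta$.
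\end{IEEEproof}

\section{Proofs of the Leading Constants}\label{app:const}
By Corollary~\ref{cor:exact}, it suffices to work with plans. For a lower bound we may choose any $p$. For an upper bound we may assume that $p$ has full support. We omit the arguments of $d_t$ and $v_t$, and $\eta\in(0,1/2)$ is arbitrary.

\subsection{When masking does not help}
\begin{IEEEproof}[Proof of Theorem \ref{thm:const}(a)]
The constant plan $R_t=p$ gives the upper bound. For the lower bound, take $p=p_u$ and any plan with $d_t=O(1/s_t)$. Let $G_t=\sum_{i=1}^ta_i\one\{\|R_{i-1}-p\|>\eta/k\}$. By Markov's inequality and the hypothesis,
\[
E[\min\{1,G_t/s_t\}]\le\frac{k^2}{\eta^2}\sum_{i=1}^t\min\{1,a_i/s_t\}\,d_{i-1}\to0 .
\]
Thus $G_t/s_t\to0$ in probability. Lemma~\ref{lem:basic} gives $\psi(J_t)\ge(1-1/k)/(s_t/(1-\eta)+G_t)$. Hence $\liminf_ts_tv_t\ge(1-\eta)(1-1/k)$, and we let $\eta\downarrow0$.
\end{IEEEproof}

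\subsection{Masking with small batches}
\begin{IEEEproof}[Proof of Theorem \ref{thm:const}(b)]
The hypothesis implies $m_{t+1}/m_t\to1$. Together with $m_t\to\infty$, it gives
\begin{equation}\label{eq:sums}
\sum_{i=1}^t\frac{a_i}{2\sqrt{m_{i-1}}}\sim\sqrt{m_t},\qquad \max_{i\le t}a_i=o(\sqrt{m_t}).
\end{equation}

\emph{Lower bound.} Fix $p$ and a plan with $d_t+v_t\le\mu/\sqrt{m_t}$ for all large $t$. For $x\in\Sc$ put
\[
q_t[x]=\Pr\{R_t[x]<\eta p[x]\},\qquad y_t=\frac1{\sqrt{m_t}}\sum_{i=1}^ta_iq_{i-1}.
\]
Lemma~\ref{lem:basic}(iii) gives $d_t\ge(1-\eta)^2\kappa\sum_xp[x]^2q_t[x]$. So $\sqrt{m_t}\,q_t$ is bounded, and by \eqref{eq:sums} so is $y_t$. Lemma~\ref{lem:basic}(i) gives
\[
p[x]\,E[J_t[x]]\le\frac{s_t}{1-\eta}+\frac1\eta\sum_{i=1}^tb_i\Pr\{R_{i-1}[x]<(1-\eta)p[x]\}+\sqrt{m_t}\,y_t[x].
\]
The probabilities in the sum tend to zero because $d_t\to0$. The sum is therefore $o(s_t)+O(1)=o(\sqrt{m_t})$. Let $\nu'=\nu/(1-\eta)+\eta$. By Jensen's inequality, for all large $t$,
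\begin{equation}\label{eq:stage}
\mu\ge(1-\eta)^2\kappa\sum_xp[x]^2\sqrt{m_t}\,q_t[x]+\psi\big((\nu'+y_t)/p\big).
\end{equation}

We average this inequality over time, with weights $w_t=a_{t+1}/m_t$. These weights tend to zero, and their sum diverges because $w_t\ge\log(m_{t+1}/m_t)$. The identity $y_{t+1}=(1+w_t)^{-1/2}(y_t+w_t\sqrt{m_t}\,q_t)$ gives
\[
y_{t+1}-y_t=w_t\big(\sqrt{m_t}\,q_t-y_t/2+o(1)\big).
\]
Let $\bar y_n$ be the weighted average of $y_t$ over $t\le n$. The left side has bounded partial sums, so the weighted average of $\sqrt{m_t}\,q_t$ is $\bar y_n/2+o(1)$ as $n\to\infty$. Averaging \eqref{eq:stage} and using the convexity of $\psi$,
\[
\mu+o(1)\ge(1-\eta)^2\left(\frac\kappa2\sum_xp[x]^2\bar y_n[x]+\psi\big((\nu'+\bar y_n)/p\big)\right)\ge(1-\eta)^2\left(f_\nu(p)-\frac\kappa2(\nu'-\nu)\right).
\]
Letting $n\to\infty$ and then $\eta\downarrow0$ proves $\mu\ge f_\nu(p)$.

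\emph{Upper bound.} By continuity, the infimum in \eqref{eq:f} may be restricted to $z[x]=\nu+\theta l[x]$, with $\theta>0$ and positive integers $l[x]$. Let $\bar l=\sum_xl[x]$, and draw $U$ uniformly from $[0,\bar l)$. Label the points $U+n$, $n\in\mathbb Z$, according to the residue of $n$ modulo $\bar l$, using the symbol $x$ for $l[x]$ residues.

Assign each stage $t$ with $a_{t+1}>0$ to the class $\lfloor\log_{1+\eta}a_{t+1}\rfloor$. Give it a half-open interval of length $\lambda_t=\min\{1,\theta\bar l/(2\sqrt{m_t})\}$. Within each class, lay these intervals end to end in time order, starting from zero. Each interval contains at most one labeled point. Set $R_t=p^{-x}$ if the interval of stage $t$ contains a point labeled $x$, and set $R_t=p$ at all other stages. The first event has probability $\lambda_tl[x]/\bar l$, so
\[
\sqrt{m_t}\,d_t\le\frac\kappa2\sum_xp[x]^2(z[x]-\nu).
\]
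A half-open interval of length $\lambda$ contains at least $l[x](\lambda/\bar l-1)$ points labeled $x$. Apply this in each class to the union of the intervals of stages before $t$. The deficits, weighted by the lower endpoints of the classes, are bounded by a geometric series. For every value of $U$,
\[
\sum_{i=1}^ta_i\one\{R_{i-1}=p^{-x}\}\ge\frac{l[x]}{(1+\eta)\bar l}\sum_{i=1}^ta_i\lambda_{i-1}-l[x]\frac{1+\eta}\eta\max_{i\le t}a_i=\left(\frac{z[x]-\nu}{1+\eta}+o(1)\right)\sqrt{m_t},
\]
by \eqref{eq:sums}. In particular, $\sqrt{m_t}\,\psi(J_t)$ is bounded by a deterministic constant for large $t$.

Since $\lambda_t\to0$, the sum $\sum_{i=1}^tb_i\one\{R_{i-1}\ne p\}$ has mean $o(\sqrt{m_t})$. The contribution of the unmasked batches to $p[x]J_t[x]/\sqrt{m_t}$ therefore tends to $\nu$ in probability. Bounded convergence gives $\limsup_t\sqrt{m_t}\,v_t\le(1+\eta)\psi(z/p)$. Letting $\eta\downarrow0$ and optimizing over $z$ gives the value $f_\nu(p)$.

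\emph{Evaluation.} Restricting \eqref{eq:f} to constant vectors gives $f_\nu(p)\le\bar f(\|p\|^2)$, where
\[
\bar f(y):=\inf_{z>\nu}\left\{\frac{\kappa y(z-\nu)}2+\frac{1-y}z\right\},\qquad y\in[1/k,1].
\]
By convexity and symmetry, equality holds when $p$ is uniform on its support. For $\nu=0$ we have $\bar f(y)=\sqrt{2\kappa y(1-y)}\le\sqrt{\kappa/2}$, and $p=(1/2,1/2,0,\dots,0)$ attains this value.

For $\nu>0$ we have $\bar f(y)\le(1-y)/\nu$. The function $\bar f$ is upper semicontinuous, so it attains its maximum. Hence $\sup_pf_\nu(p)=(1-1/k)/\nu$ if and only if $\bar f(1/k)=(1-1/k)/\nu$. The objective is convex in $z$, so this holds exactly when its derivative at $z=\nu$ is nonnegative. That condition is $\kappa/(2k)\ge(1-1/k)/\nu^2$, or equivalently $\nu\ge(k-1)\sqrt{2/k}$.
\end{IEEEproof}

\subsection{Masking with large batches}
\begin{IEEEproof}[Proof of Theorem \ref{thm:const}(c)]
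\emph{Lower bound.} Take $p=(1/2,1/2,0,\dots,0)$ and a plan with $d_t+v_t\le\mu/(t\log t)$ for all large $t$. Let $B_i=\one\{\min(R_i[1],R_i[2])<\eta/2\}$. Lemma~\ref{lem:basic}(iii) gives
\[
E[B_i]\le\frac{4d_i}{\kappa(1-\eta)^2}.
\]
Fix $\beta'>\beta$, and put $\tau=\lfloor t^{1/\beta'}\rfloor$ and $G=\sum_{i=1}^\tau a_iB_{i-1}$. Then $E[G]\le\tau^{\beta+o(1)}=o(t)$. On the event $\mathcal N=\{B_\tau=\dots=B_{t-1}=0\}$, Lemma~\ref{lem:basic} gives $\psi(J_t)\ge1/(2(s_t/\eta+G))$. By Cauchy--Schwarz,
\[
\Pr\{\mathcal N\}^2\le2v_t\big(s_t/\eta+E[G]\big)\to0 .
\]
The union bound now gives
\[
1-o(1)\le\sum_{i=\tau}^{t-1}E[B_i]\le\frac{4\mu}{\kappa(1-\eta)^2}\sum_{i=\tau}^{t-1}\frac1{i\log i}=\frac{4\mu\log\beta'}{\kappa(1-\eta)^2}+o(1).
\]
Letting $t\to\infty$, and then $\eta\downarrow0$ and $\beta'\downarrow\beta$, shows that $\mu\ge\kappa/(4\log\beta)$.

\emph{Upper bound.} Relabel the symbols so that $p[k]$ is the largest component. Fix $\beta'\in(1,\beta)$, and draw $U$ uniformly from $[0,1)$. Let $T_n=\lceil\exp((\beta')^{n+U})\rceil$ for $n\ge n_*$, where $n_*$ is large enough that all gaps exceed $k$ for every $U$. Set $R_{T_n+x}=p^{-x}$ for $x\in[1:k-1]$, and set $R_t=p$ at all other stages.

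A large integer $t$ is one of the $T_n$ with probability $(\log\log t-\log\log(t-1))/\log\beta'$. Also $\sum_{x<k}p[x]^2\le p[k](1-p[k])\le1/4$. Therefore
\[
d_t\le\frac{\kappa+o(1)}{4\log\beta'\cdot t\log t}.
\]
For large $t$, the last $T_n\le t-k$ is at least $(t-k)^{1/\beta'}$. Hence $J_t[x]\ge a_{T_n+x+1}\ge t^{\beta/\beta'-o(1)}$ for all $x<k$, uniformly in $U$. Taking $q'=e_k$ in \eqref{eq:psi} gives $\psi(J_t)\le2\sum_{x<k}1/J_t[x]$, so $v_t=o(1/(t\log t))$. Letting $\beta'\uparrow\beta$ completes the proof.
\end{IEEEproof}

\end{document}
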